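# The Exact Target Window for Over-parameterized Off-policy Bootstrapping, from Linear Models to Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a target network must stay frozen for over-parameterized temporal difference learning to converge on off-policy data. Che et al. (2024) showed that a long enough window suffices for linear models with full-batch updates, under a norm condition, and left neural networks open. We identify the threshold exactly. For linear models it is set by the numerical range of a transfer matrix built from the data. For nonlinear models with a nondegenerate tangent kernel it is set by the norm of the same matrix. Above the threshold, mini-batch training with a small constant learning rate converges geometrically to an exact solution of the empirical Bellman equation. Below it, some model in the class fails on two disjoint copies of the data. The guarantees cover wide deep ReLU networks and, on trajectory data, smooth networks of any size with a linear skip connection. We also show that averaging the target makes the threshold independent of the discount factor, and we extend the neural guarantees to Q-learning.

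## 1. Introduction

Temporal difference (TD) learning can diverge when bootstrapping and function approximation are combined with off-policy data. The usual remedy is a target network, a copy of the parameters that is refreshed only every $m$ steps (Mnih et al., 2015).

Che et al. (2024) justified this remedy for over-parameterized linear models. Let $M$ hold the features of the $k$ observed state-action pairs, and let $N$ hold the mean features of their successors. Their Theorem 3.2 shows that full-batch target TD converges for all large $m$ if $\|NM^\dagger\|\le1$ in a sub-multiplicative norm. For the infinity norm, their window is essentially the smallest $m$ with

$$(1-\eta\lambda)^m\,\frac{(1+\gamma)\sqrt k}{1-\gamma}<1, \tag{1}$$

where $\eta$ is the learning rate, $\gamma$ the discount factor, and $\lambda$ the least eigenvalue of the weighted Gram matrix. Later work replaced the norm condition by spectral ones (Wu et al., 2025; Lee, 2026). These analyses remain linear, and they do not identify the shortest window that is safe for a given dataset.

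This paper replaces the fraction in (1) by the best possible quantity and removes the restriction to linear models. Section 3 gives the exact linear window. It equals one on on-policy data, and it stays bounded as $\gamma\to1$ on mixing chains. Section 4 proves convergence for neural networks with stochastic updates, including networks whose features change substantially during training. Such models can need a longer window than any linear model, and we find their threshold exactly as well.

Section 5 shows that a simple averaged target removes the dependence of the threshold on $\gamma$ for all trajectory data, which is impossible for the ordinary target. Section 6 treats offline control. All proofs are in the Appendix.

## 2. Background

**Notation.** We write $\rho(\cdot)$ for the spectral radius and $M^\dagger$ for the pseudoinverse. For a nonnegative diagonal $D$, put $\langle u,v\rangle_D=\bar u^\top Dv$ on $\mathbb C^k$. The associated vector and operator norms are both written $\|\cdot\|_D$.

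**Offline Value Prediction.** A dataset from a Markov decision process with discount $\gamma\in[0,1)$ contains transitions out of $k$ distinct state-action pairs $x_1,\dots,x_k$. Their frequencies are $\mu_i>0$, with minimum $\mu_{\min}$, and $D=\mathrm{diag}(\mu)$. Their rewards form $R\in\mathbb R^k$. Let $\hat P(x'\mid x_i)$ be the empirical law of the next pair under the evaluated policy. Its mass may be below one if episodes terminate. We assume no relation between $\mu$ and $\hat P$.

The data are *closed* if every successor pair is among the $x_i$. Then $\hat P$ is a substochastic $k\times k$ matrix $P$. This covers expected updates and the trajectory data of Che et al. (2024, Section 4).

**Target Updates.** For a model $q_\theta$ with $\theta\in\mathbb R^d$, define predictions and targets by

$$f_i(\theta)=q_\theta(x_i),\qquad Y_i(\theta)=R_i+\gamma\sum_{x'}\hat P(x'\mid x_i)\,q_\theta(x').$$

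Let $J(\theta)$ be the Jacobian of $f$. Over-parameterized target TD (OTTD) with window $m$ is

$$\theta_{t+1}=\theta_t+\eta\,J(\theta_t)^\top D_t\big[Y(\theta_{m\lfloor t/m\rfloor})-f(\theta_t)\big]. \tag{2}$$

For a full batch, $D_t=D$. For a mini-batch, $D_t$ is the diagonal matrix of frequencies in a fresh i.i.d. sample from $\mu$, of any size. The target of a sampled pair averages over its recorded successors. When each pair has one recorded successor, this is ordinary experience replay.

The Bellman residual at the $n$-th refresh is $\delta_n=Y(\theta_{nm})-f(\theta_{nm})$. OTTD *converges geometrically* if $\theta_t$ has a limit and $\|\delta_n\|_D=O(\alpha^n)$ for some $\alpha<1$. The limit then solves $Y=f$ exactly.

**Over-parameterization.** A linear model has $f=M\theta$ and $Y=R+\gamma N\theta$. We assume $M$ has full row rank and put $W=NM^\dagger$. For closed data and any model we put $W=P$. The two definitions agree when both apply. Throughout, $A=\gamma W$.

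We call $(W,D,\gamma)$ a *problem*. Its *double* consists of two disjoint copies, $(W\oplus W,\tfrac12(D\oplus D),\gamma)$.

## 3. The Exact Window for Linear Models

### 3.1 Two Gains

A finite window leaves part of the target unfitted, and bootstrapping feeds this error back into later targets. When $\rho(A)<1$, the feedback has the transfer matrix

$$G(z)=(zI-A)^{-1}(I-A),\qquad |z|\ge1 .$$

We measure it in two ways:

$$\Gamma_{\rm lin}=\max\Big(\mathbb R\cap\big\{\langle u,G(z)u\rangle_D:\ |z|\ge1,\ \|u\|_D=1\big\}\Big),\qquad \Gamma=\max_{|z|\ge1}\|G(z)\|_D .$$

Since $G(1)=I$ and $G(\infty)=0$, both maxima exist and $1\le\Gamma_{\rm lin}\le\Gamma$. Doubling a problem changes neither gain. For $\Gamma_{\rm lin}$, this follows from the convexity of the numerical range.

### 3.2 Over-parameterized Target TD

**Theorem 3.1.** *Fix a problem with $\rho(\gamma W)<1$, and positive numbers $\eta,\lambda$ with $\eta\lambda\le1$. Call linear features admissible if the eigenvalues of $MM^\top D$ lie in $[\lambda,1/\eta]$.*

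*(a) If $(1-\eta\lambda)^m\,\Gamma_{\rm lin}<1$, then for all admissible features and every $\theta_0$, full-batch OTTD converges geometrically to*
$$\theta_0+M^\dagger(I-\gamma W)^{-1}\delta_0 .$$

*(b) If $(1-\eta\lambda)^m\,\Gamma_{\rm lin}\ge1$, then the doubled problem has admissible features and an initial point for which full-batch OTTD does not converge.*

**Remark 3.2.** For $\theta_0=0$, the limit is the fixed point $M^\dagger(I-\gamma NM^\dagger)^{-1}R$ of Che et al. Their hypothesis implies $\rho(\gamma W)\le\gamma$, so part (a) contains their theorem. For $\eta\lambda<1$, the window is

$$\bar m=1+\left\lfloor\frac{\log\Gamma_{\rm lin}}{-\log(1-\eta\lambda)}\right\rfloor .$$

On the double of any such problem, OTTD converges for all admissible features and initial points if and only if $m\ge\bar m$.

### 3.3 Special Case Analysis

**Proposition 3.3.** *Let $\rho(A)<1$.*

*(a) $\Gamma_{\rm lin}=1$ if and only if $|\langle x,Ax\rangle_D|\le1$ whenever $\|x\|_D=1$.*

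*(b) If $\|W\|_\infty\le1$, then*
$$\Gamma\le\frac1{\sqrt{\mu_{\min}}}\Big(1+\sum_{j\ge0}\gamma^{j+1}\|W^j-W^{j+1}\|_\infty\Big)\le\frac{1+\gamma}{(1-\gamma)\sqrt{\mu_{\min}}}.$$

*(c) For $k\ge3$ and $0<\nu\le1/k$, some closed problem with $\mu_{\min}=\nu$ has*
$$\Gamma_{\rm lin}\ge g:=\frac{\gamma\sqrt{1/(2\nu)-1}-1}{1-\gamma}.$$
*If $(1-\eta\lambda)^mg\ge1$, the failure in Theorem 3.1(b) occurs on this problem without doubling.*

Part (a) identifies exactly the data on which every window is safe. It includes on-policy data, where $\|P\|_D\le1$. The classical stability of on-policy TD is thus the case $\bar m=1$ of our formula.

By part (b), the window stays bounded as $\gamma\to1$ whenever the powers of $P$ converge. In the seven-state counterexample of Baird (1995), $P^2=P$ and $\mu$ is uniform, so $\Gamma<8$ for every $\gamma$. The fraction in (1) is about $103$ at $\gamma=0.95$ and is unbounded as $\gamma\to1$.

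Parts (b) and (c) show that both gains have worst-case order $1/((1-\gamma)\sqrt{\mu_{\min}})$ when $\gamma\ge1/2$ and $\mu_{\min}$ is small. So (1) has the right worst-case order for uniform weights. For general weights, the $\sqrt k$ in Remark 3.3 of Che et al. must be replaced by $\mu_{\min}^{-1/2}$ (Appendix A.2). Their existence theorem is unaffected.

## 4. Learning with Neural Networks

### 4.1 Networks that Learn Features

The nonlinear counterpart of full row rank is

$$\lambda_{\min}\big(J(\theta)J(\theta)^\top D\big)\ge\lambda>0 . \tag{3}$$

This is a standard trainability condition in supervised learning (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). It involves neither the transitions nor the discount factor. If the inputs $\phi(x_i)$, stacked in $M$, are linearly independent, it holds at every $\theta$ in the following two cases.

- **A skip connection.** Let $q_\theta(x)=\phi(x)^\top\beta+g_v(x)$, where $g_v$ is any network that is $C^1$ in $v$. Then $JJ^\top\succeq MM^\top$.
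- **A two-layer network of any width.** Let $q_\theta(x)=\sum_ja_j\sigma(u_j^\top\phi(x))$, with fixed $a\ne0$ and a $C^1$ activation satisfying $\sigma'\ge c>0$. Then $JJ^\top=\sum_ja_j^2\Sigma_jMM^\top\Sigma_j$ with diagonal $\Sigma_j\succeq cI$. Hence (3) holds with $\lambda=c^2\|a\|_2^2\,\lambda_{\min}(MM^\top D)$.

**Theorem 4.1.** *Suppose that*

- *the data are closed;*
- *$f$ is $C^1$ and satisfies (3);*
- *$T>\lambda^{-1}\log\Gamma$.*

*For every $\theta_0$ and $p\in(0,1)$, there is $\eta_0>0$ with the following property. For all $\eta\le\eta_0$, all $m\ge T/\eta$ and any batch size, with probability at least $1-p$, the iterates $\theta_t$ converge and*
$$\|\delta_n\|_D\le C\,p^{-1/2}\alpha^n\|\delta_0\|_D\quad\text{for all }n .$$
*In particular, $f(\theta_t)\to(I-\gamma P)^{-1}R$. The constants $C$ and $\alpha<1$ depend only on the problem, $\lambda$ and $T$.*

The proof uses the hypotheses on $f$ only within distance $C\|\delta_0\|_D/p$ of $\theta_0$. The model affects $\eta_0$ only through $\lambda$, $\|\delta_0\|_D$, and a bound and a modulus of continuity for $J$ on that ball. The tangent kernel need not stay near its initial value. For a full batch, the conclusion is deterministic.

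The threshold cannot be lowered, however small the learning rate is.

**Theorem 4.2.** *Let the data be closed, $\lambda>0$, and $0<T<\lambda^{-1}\log\Gamma$. There is a constant $B$ such that, for every $m\ge1$ and $\eta=T/m$, the doubled problem has a model and an initial point for which*

- *(3) holds everywhere, $J$ is bounded by $B$ and is $B$-Lipschitz, and $\|\delta_0\|_D\le B$;*
- *under full-batch OTTD, $\|\delta_n\|_D$ grows exponentially.*

The model is linear in all but one parameter. Together, the two theorems place the critical window at

$$\eta m\lambda=\log\Gamma .$$

This can be far above the linear threshold. For two states that alternate and are sampled on-policy, $\Gamma_{\rm lin}=1$, while $\Gamma\ge\|G(-1)\|_D=(1+\gamma)/(1-\gamma)$.

### 4.2 Wide ReLU Networks

Wide networks need neither closed data nor a skip connection, and the linear threshold suffices for them. For inputs with $0<\|\phi(x)\|_2\le1$, consider $L$ hidden layers of width $w$:

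$$y^1=U_1\phi(x),\qquad y^{l+1}=\sqrt{2/w}\;U_{l+1}\sigma(y^l),\qquad q_\theta(x)=y^{L+1}\in\mathbb R .$$

Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. All weights start i.i.d. standard normal, and all are trained. As $w\to\infty$, the product $\nabla q_{\theta_0}(x)^\top\nabla q_{\theta_0}(x')$ converges in probability to a deterministic kernel $\Theta(x,x')$ (Arora et al., 2019, Theorem 3.1). Put

$$K_{ij}=\Theta(x_i,x_j),\qquad K'_{ij}=\sum_{x'}\hat P(x'\mid x_i)\,\Theta(x',x_j).$$

**Theorem 4.3.** *Suppose that*

- *$\lambda:=\lambda_{\min}(KD)>0$;*
- *$W:=K'K^{-1}$ satisfies $\rho(\gamma W)<1$, which is automatic for closed data;*
- *$T>\lambda^{-1}\log\Gamma_{\rm lin}$.*

*For every $p\in(0,1)$ there are $w_0$ and $\eta_0>0$ such that, for all $w\ge w_0$, $\eta\le\eta_0$, $m\ge T/\eta$ and any batch size, OTTD converges geometrically with probability at least $1-p$. For a linear model, with $K=MM^\top$ and $K'=NM^\top$, the same holds with probability one.*

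## 5. Learning with Averaged Targets

Proposition 3.3(c) shows that the ordinary target can need a window growing like $\log\frac1{1-\gamma}$. To avoid this, replace $Y$ in (2) by

$$Y^{\rm av}(\theta)=\tfrac12\big(f(\theta)+Y(\theta)\big).$$

This is the classical averaging transformation (Schweitzer, 1971). It costs one extra evaluation of the frozen network and keeps the same fixed point. On closed data it gives another closed problem, with discount $(1+\gamma)/2$ and $A=(I+\gamma P)/2$, so all the preceding theorems apply.

**Theorem 5.1.** *For all closed data and all $\gamma<1$, the averaged problem has*
$$\Gamma\le\frac{2k+3}{\sqrt{\mu_{\min}}}.$$

For a dataset of $|\mathcal D|$ equally weighted transitions, this is at most $5|\mathcal D|^{3/2}$. Hence any $T>\lambda^{-1}\log(5|\mathcal D|^{3/2})$ works in Theorems 4.1 and 4.3, and $\eta m\ge T$ suffices in Theorem 3.1. No mixing assumption is needed. The convergence rate and $\eta_0$ may still depend on $\gamma$.

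## 6. Offline Control with Neural Target Q-learning

Following Che et al. (2024), we maximize over observed actions only:

$$Y_i(\theta)=R_i+\gamma\sum_{s'}\hat P(s'\mid x_i)\max_{a':\,(s',a')\text{ observed}}q_\theta(s',a'),$$

where an empty maximum is zero. For every dataset, $Y=\mathcal T(f)$ for a map $\mathcal T$ that is a $\gamma$-contraction in the infinity norm. Let $\hat q^*$ be its fixed point.

**Theorem 6.1.** *For any dataset, let*
$$T>\frac1\lambda\log\frac{1+\gamma}{(1-\gamma)\sqrt{\mu_{\min}}}.$$
*With the targets above, the conclusion of Theorem 4.1 holds for every $C^1$ model satisfying (3), and that of Theorem 4.3 holds for wide ReLU networks with $\lambda=\lambda_{\min}(KD)>0$. In both cases the limit of $f(\theta_t)$ is $\hat q^*$.*

Prediction is the case of a single action. So by Proposition 3.3(c), for $\gamma\ge1/2$ and small $\mu_{\min}$, this bound on $\lambda T$ is worst-case optimal up to an additive constant.

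## 7. Related Work

The closest work is Che et al. (2024), whose algorithm and setting we adopt. Wu et al. (2025) give necessary and sufficient conditions for linear target TD with given features and a given window, in terms of its iteration matrix. Lee (2026) proves convergence of linear Q-learning for all sufficiently long windows under a joint spectral radius condition. Passing from a norm to a spectral radius is therefore not new. Our linear contribution is the exact window and its converse. Weissmann et al. (2026) study window schedules in the tabular case, where the issue is bias and variance.

Fellows et al. (2023), Asadi et al. (2023) and van der Werf et al. (2026) allow nonlinear models. They assume contraction-type conditions in parameter space that limit the influence of the target. Cai et al. (2019) and Xu & Gu (2020) analyze wide-network Q-learning under a regularity condition on the sampling distribution. St-Arnaud et al. (2026) solve the infinite-width flow with frozen targets in closed form. Settai et al. (2026) treat noisy mean-field dynamics in continuous time under a dominance condition. Theorems 4.1 and 6.1 concern finite networks and discrete stochastic updates, with arbitrary sampling weights and any $\gamma<1$.

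Several of our tools are borrowed. The gains follow the small-gain and stability-radius methods of robust control (Zames, 1966; Hinrichsen & Pritchard, 1986), including the treatment of self-adjoint perturbations (Karow, 2011). The path-length argument in Lemma A.2 adapts Oymak & Soltanolkotabi (2019). The model in Theorem 4.2 is inspired by the spiral of Tsitsiklis & Van Roy (1997). Lemma A.3 is a version of known estimates (Allen-Zhu et al., 2019; Arora et al., 2019). Theorem 5.1 applies to resolvents the polygon method that Dmitriev & Dynkin (1946) used for eigenvalues.

## 8. Conclusion

One transfer matrix determines the safe target window. Its numerical range governs linear models and suffices for wide networks, while its norm governs models that learn features.

The results have limits. The exact converses use two copies of the data, and the constants $\eta_0$ and $w_0$ are not explicit. We study convergence to the empirical fixed point and do not bound generalization error. Two open questions are whether Theorem 4.1 has an analogue for data that are not closed, and whether Theorem 5.1 extends to control.

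## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.
- Asadi, Sabach, Liu, Gottesman, Fakoor (2023). TD convergence: An optimization perspective. *NeurIPS*.
- Baird (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Cai, Yang, Lee, Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Che, Xiao, Mei, Dai, Gummadi, Ramirez, Harris, Mahmood, Schuurmans (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*.
- Dmitriev, Dynkin (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*
- Fellows, Smith, Whiteson (2023). Why target networks stabilise temporal difference methods. *ICML*.
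- Hinrichsen, Pritchard (1986). Stability radius for structured perturbations and the algebraic Riccati equation. *Systems & Control Letters*.
- Karow (2011). μ-values and spectral value sets for linear perturbation classes defined by a scalar product. *SIAM J. Matrix Anal. Appl.*
- Lee (2026). Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645.
- Liu, Zhu, Belkin (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*
- Mnih et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- Oymak, Soltanolkotabi (2019). Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*.
- Schweitzer (1971). Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.*
- Settai, Kozuno, Ito (2026). On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014.
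- St-Arnaud, Carvalho, Farnadi (2026). Bridging neural tangent kernel analysis and reinforcement learning for deep function approximation. arXiv:2611.03435.
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- van der Werf, Rozada, Marques (2026). A contraction framework for stochastic operators with bootstrapping: Application to TD learning. arXiv:2609.29961.
- Weissmann, Aach, Wille, Kassing, Döring (2026). The role of target update frequencies in Q-learning. arXiv:2602.03911.
- Wu, Greenwald, Parr (2025). A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774.
- Xu, Gu (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*.
- Zames (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*.

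## A. Appendix

On value vectors, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and self-adjointness refer to $D$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Let $r_{n,j}=Y(\theta_{nm})-f(\theta_{nm+j})$ for $0\le j\le m$, so that $r_{n,0}=\delta_n$. Put $h=Y-Af$. During window $n$, the predictions move by $\delta_n-r_{n,m}$. Also, $\delta_{n+1}$ equals $r_{n,m}$ plus the change in $Y$. Therefore

$$\delta_{n+1}=A\delta_n+(I-A)r_{n,m}+h(\theta_{(n+1)m})-h(\theta_{nm}). \tag{4}$$

For closed data, $h=R$. For a linear model, $h=R+\gamma N(I-M^\dagger M)\theta$ and all steps lie in the row space of $M$. In both cases the $h$ terms cancel.

We identify the value space of a doubled problem with $\mathbb C^k$ through $(a,b)\mapsto(a+ib)/\sqrt2$. Its inner product becomes $(x,y)=\operatorname{Re}\langle x,y\rangle$, and $A\oplus A$ becomes $A$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *If $E$ is self-adjoint, $0\preceq E\preceq\epsilon I$ and $\epsilon\,\Gamma_{\rm lin}<1$, then $A_E:=A+(I-A)E$ has spectral radius below one.*

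*Proof.* Suppose $A_E\delta=z\delta$ with $\delta\ne0$ and $|z|\ge1$. Put $u=E\delta$. Then $\delta=G(z)u$, so $u\ne0$. The number $\langle u,G(z)u\rangle=\langle\delta,E\delta\rangle$ is real. Since $E^2\preceq\epsilon E$,
$$\|u\|^2\le\epsilon\langle\delta,E\delta\rangle\le\epsilon\,\Gamma_{\rm lin}\|u\|^2,$$
a contradiction. ∎

**Part (a).** We have $r_{n,m}=E\delta_n$ with $E=(I-\eta MM^\top D)^m$. This matrix satisfies Lemma A.1 with $\epsilon=(1-\eta\lambda)^m$. By (4), $\delta_{n+1}=A_E\delta_n$, so $\delta_n\to0$ geometrically. The steps in window $n$ are $O(\|\delta_n\|)$, so $\theta_t$ has a limit $\theta_\infty$. The difference $\theta_\infty-\theta_0$ lies in the row space of $M$ and satisfies $\delta_0-(I-A)M(\theta_\infty-\theta_0)=0$. This gives the formula.

**Part (b).** Choose $|z|\ge1$ and a unit vector $u$ with $\langle u,G(z)u\rangle=g:=\Gamma_{\rm lin}$. The hypothesis forces $g>1$, so $z\ne1$. Put
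$$\delta=G(z)u,\qquad Ex=g^{-1}\langle u,x\rangle\,u.$$
Then $E\delta=u$, and hence $A_E\delta=z\delta$.

On the doubled space, $E$ is a real self-adjoint operator with spectrum in $\{0,1/g\}$. With $\tilde D=\frac12(D\oplus D)$, the matrix
$$K=\eta^{-1}(I-E^{1/m})\tilde D^{-1}$$
is therefore symmetric and positive definite. Take $M=[K^{1/2}\ \ 0]$ and $N=(W\oplus W)M$. For closed data this $N$ arises automatically. In general, give each pair an unobserved successor whose features are the corresponding row of $N$.

These features are admissible because $g^{-1/m}\le1-\eta\lambda$, and they satisfy $(I-\eta K\tilde D)^m=E$. Since $(I-A)M$ is onto, we can choose $\theta_0$ with $\delta_0=\delta$. Then $\delta_n=z^n\delta$ has no limit. ∎

If $z$ and $u$ are real, this construction needs no doubling.

### A.2 Proof of Proposition 3.3

**(a)** Write $G(z)=I+(1-z)(zI-A)^{-1}$. Up to scaling, each nonzero $u$ equals $(zI-A)x$ for a unit $x$. With $a=\langle x,Ax\rangle$,
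$$\langle u,G(z)u\rangle-\|u\|^2=(1-z)\overline{(z-a)} .$$
This is real and positive exactly when $z$ lies strictly between $a$ and $1$ on the segment joining them. Such a $z$ with $|z|\ge1$ exists exactly when $|a|>1$.

**(b)** Expand
$$G(z)=\sum_{j\ge0}z^{-j-1}\gamma^j\big[(1-\gamma)W^j+\gamma(W^j-W^{j+1})\big].$$
Take infinity norms and use $\|x\|\le\|x\|_\infty\le\mu_{\min}^{-1/2}\|x\|$.

**(c)** Take two states of weight $\nu$ that lead to each other. The other $k-2$ states share the weight $1-2\nu$ equally and lead to the first of the two. Write $(a,b,c)$ for the vector equal to $a$ on these $k-2$ states and to $b,c$ on the cycle. For $u=(a,b,-b)$,
$$(I+A)^{-1}u=\Big(a-\frac{\gamma b}{1-\gamma},\ \frac b{1-\gamma},\ \frac{-b}{1-\gamma}\Big).$$
Choose $a,b>0$ with $(1-2\nu)a^2=2\nu b^2=\frac12$, so that $\|u\|=1$. Since $G(-1)=I-2(I+A)^{-1}$, we get $\langle u,G(-1)u\rangle=g$. Both $u$ and $z=-1$ are real, so the construction in A.1 applies without doubling. ∎

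**The factor $\sqrt k$.** The window in Remark 3.3 of Che et al. is
$$1+\left\lceil\frac{\log(1-\gamma)-\log((1+\gamma)\sqrt k)}{\log(1-\eta\lambda_{\min}(MM^\top D))}\right\rceil.$$
In part (c), fix $\gamma>0$, $k=3$ and $m=2$, and let $\nu\to0$, so that $g\to\infty$. Add to $E$ the orthogonal projector onto $\delta^\perp$, multiplied by $1/g$. This preserves $E\delta=u$ and gives $0\prec E\preceq(2/g)I$. Their strict step-size condition then holds, and their formula equals $2$ for small $\nu$. Yet $\delta_n=(-1)^n\delta$.

### A.3 Stochastic Updates Inside a Ball

Let $\Omega$ be the closed ball of radius $\varrho$ about $\theta_0$, and let $\tau$ be the first time that $\theta_t\notin\Omega$. Put $\tilde r_{n,j}=r_{n,j}\mathbf 1\{nm+j<\tau\}$, $\tilde\delta_n=\tilde r_{n,0}$, and $\Delta_t=\theta_{t+1}-\theta_t$.

**Lemma A.2.** *Assume that*

- *(H1) on $\Omega$, (3) holds and the rows of $J$ have Euclidean norm at most $B$;*
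- *(H2) $\|f(\theta_{t+1})-f(\theta_t)-J(\theta_t)\Delta_t\|\le\xi\|\Delta_t\|_2$ whenever $t+1<\tau$;*
- *(H3) $\eta B^4/2+\xi B\le\lambda-\lambda'$ for some $\lambda'\in[\lambda/2,\lambda)$.*

*Then*
$$\|\tilde r_{n,j}\|_{L^2}\le(1-\eta\lambda')^j\|\tilde\delta_n\|_{L^2}. \tag{5}$$
*Suppose also that, for some $S>0$ and $\alpha\in(0,1)$,*
$$\sum_n\alpha^{-2n}\|\tilde\delta_n\|_{L^2}^2\le S^2,\qquad \varrho\ge\frac{8S}{p(1-\alpha)\sqrt\lambda}. \tag{6}$$
*Then, with probability at least $1-p$, $\theta_t$ converges and $\|\delta_n\|\le S\sqrt{2/p}\,\alpha^n$ for all $n$.*

*Proof.* We have $\lambda\le\operatorname{tr}(JJ^\top D)\le B^2$, so (H3) gives $\eta B^2\le1$.

Fix $t=nm+j$ with $j<m$, and condition on the past on the event $\{t<\tau\}$. Write $r=r_{n,j}$, $J=J(\theta_t)$ and $g_t=\|J^\top Dr\|_2$. By (3), $g_t\ge\sqrt\lambda\|r\|$. Also $\|\Delta_t\|_2\le\eta B\|r\|_{D_t}$ and $\mathbb E_t\|r\|_{D_t}^2=\|r\|^2$. Hence
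$$\mathbb E_t\|r-J\Delta_t\|^2\le\|r\|^2-2\eta g_t^2+\eta^2B^4\|r\|^2 .$$
Whether or not the step leaves $\Omega$, we have $\|\tilde r_{n,j+1}\|\le\|r-J\Delta_t\|+\xi\|\Delta_t\|_2$. For $r\neq0$, Minkowski's inequality, the bound $\sqrt{1+x}\le1+x/2$ and (H3) give

$$\begin{aligned}\big(\mathbb E_t\|\tilde r_{n,j+1}\|^2\big)^{1/2}&\le\|r\|-\eta\frac{g_t^2}{\|r\|}+\eta(\lambda-\lambda')\|r\|\\&\le\min\Big\{(1-\eta\lambda')\|r\|,\ \|r\|-\tfrac12\eta\sqrt\lambda\,g_t\Big\}.\end{aligned}\tag{7}$$

If $r=0$, nothing moves and the final bound still holds. The first entry of the minimum proves (5).

Now split $\theta_{t\wedge\tau}-\theta_0$ into its predictable drift and a martingale. The drift at a step $t<\tau$ has length $\eta g_t$. Telescoping the second entry of (7) within each window gives
$$\mathbb E\sum_{t<\tau}\eta g_t\le\frac2{\sqrt\lambda}\sum_n\mathbb E\|\tilde\delta_n\|\le\frac{2S}{(1-\alpha)\sqrt\lambda}.$$
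By (5), the martingale has second moment at most
$$\eta^2B^2\sum_n\sum_{j<m}\|\tilde r_{n,j}\|_{L^2}^2\le\frac{\eta B^2S^2}{\lambda'}\le\frac{2S^2}\lambda .$$
Thus $\mathbb E\|\theta_{t\wedge\tau}-\theta_0\|_2\le4S/((1-\alpha)\sqrt\lambda)$ for all $t$. Markov's inequality gives $\Pr(\tau<\infty)\le p/2$. It also gives $\sum_n\alpha^{-2n}\|\tilde\delta_n\|^2\le2S^2/p$ with probability at least $1-p/2$.

Finally, $\mathbb E\sum_{t<\tau}\|\Delta_t\|_2\le BS/(\lambda'(1-\alpha))$. So $\theta_t$ converges almost surely on $\{\tau=\infty\}$. ∎

### A.4 Proof of Theorem 4.1

Assume $\delta_0\ne0$, since otherwise nothing moves. Choose $\Gamma'>\Gamma$ and $\lambda'\in[\lambda/2,\lambda)$ with $\kappa:=\Gamma'e^{-\lambda'T}<1$. By continuity, there is $\alpha\in(\rho(A),1)$ with $\max_{|z|=\alpha}\|G(z)\|\le\Gamma'$. For a sequence $x$, write
$$|x|_\ell=\Big(\sum_{n=0}^{\ell}\alpha^{-2n}\|x_n\|^2\Big)^{1/2}.$$

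Unrolling (4) expresses $\alpha^{-n}\delta_n$ as $\alpha^{-n}A^n\delta_0$ plus a strictly causal convolution of the sequence $\alpha^{-n}r_{n,m}$. The symbol of this convolution is
$$\sum_{l\ge1}(\alpha e^{i\vartheta})^{-l}A^{l-1}(I-A)=G(\alpha e^{i\vartheta}).$$
Parseval's identity gives, on every sample path,
$$|\delta|_\ell\le C_0\|\delta_0\|+\Gamma'\,|r_{\cdot,m}|_{\ell-1}, \tag{8}$$
where $C_0^2=\sum_n\alpha^{-2n}\|A^n\|^2$.

Set $S=C_0\|\delta_0\|/(1-\kappa)$, and define $\varrho$ by equality in (6). Only now choose $B$ to bound the rows of $J$ on $\Omega$, and put $\xi=(\lambda-\lambda')/(2B)$. Before time $\tau$, we have $\|r_{n,j}\|_\infty\le\|\delta_0\|_\infty+2B\varrho$. So all these steps are $O(\eta)$, uniformly in $m$ and in the batches. Since $J$ is uniformly continuous on the convex set $\Omega$, (H2) and (H3) hold for all small $\eta$.

Apply (8) at the largest index $\ell'\le\ell$ with $\ell'm<\tau$. This yields
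$$|\tilde\delta|_\ell\le C_0\|\delta_0\|+\Gamma'|\tilde r_{\cdot,m}|_{\ell-1}.$$
Let $S_\ell=(\mathbb E|\tilde\delta|_\ell^2)^{1/2}$, which is finite because residuals are bounded on $\Omega$. By (5) and $(1-\eta\lambda')^m\le e^{-\lambda'T}$, we obtain $S_\ell\le C_0\|\delta_0\|+\kappa S_\ell$. Hence $S_\ell\le S$ for all $\ell$, and Lemma A.2 applies. ∎

### A.5 Proof of Theorem 4.2

We work in $\mathbb C^k$ with the real inner product $(\cdot,\cdot)$. By continuity, there are $|z|>1$ and a unit $u$ such that $\delta=G(z)u$ has $\|\delta\|>e^{\lambda T}$. Thus
$$z\delta=A\delta+(I-A)u. \tag{9}$$
We build a model whose $n$-th window reduces the residual $z^n\delta$ to $z^nu$.

**A path for the residual.** The vector $u$ is not a negative multiple of $z\delta$. If $u=-cz\delta$ with $c>0$, then (9) gives $z(1+c)\delta=(1+cz)A\delta$. Since $|z|(1+c)>|1+cz|$, this contradicts $\rho(A)<1$.

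So $v_T=u+z\delta/\|z\delta\|$ has positive inner product with both $u$ and $z\delta$. Put $\omega=z/|z|$ and $v_0=\bar\omega v_T$, so that $(v_0,\delta)>0$.

Choose a smooth path $s:[0,T]\to\mathbb C^k$ from $\delta$ to $e^{\lambda T}u$ with $(s,\dot s)<0$ throughout, and with $\dot s=-(v_t,s)\,v_t$ at $t=0$ and $t=T$. Such a path exists because its length and direction can be chosen separately. The length must fall from $\|\delta\|$ to $e^{\lambda T}$, with prescribed negative end derivatives. The direction moves on a connected sphere, with prescribed end positions and velocities.

Set $v=-\dot s/\sqrt{-(s,\dot s)}$ and $r(t)=e^{-\lambda t}s(t)$. Then
$$r(0)=\delta,\quad r(T)=u,\quad v(T)=\omega v(0),\quad \min_{[0,T]}(v,r)>0,\quad \dot r=-\lambda r-(v,r)\,v. \tag{10}$$

**The model.** Let $Q:\mathbb R^{2k}\to\mathbb C^k$ be a real-linear isometry, and put
$$f(\beta,\zeta)=\sqrt\lambda\,Q\beta+\psi(\zeta),\qquad \beta\in\mathbb R^{2k},\ \zeta\in\mathbb R .$$
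The linear part guarantees (3). Start from $\zeta_0=0$ and $\psi(0)=0$. For $t=nm+j$ with $0\le j<m$, prescribe

$$\begin{aligned}\zeta_{t+1}-\zeta_t&=\eta|z|^n\big(v(j\eta),r(j\eta)\big),\\ \psi'(\zeta_t)&=\omega^nv(j\eta),\\ \psi(\zeta_{t+1})-\psi(\zeta_t)&=z^n\big[(1-\eta\lambda)r(j\eta)-r((j+1)\eta)\big].\end{aligned}$$

Extend $\psi$ by cubic Hermite interpolation between the knots, and affinely for $\zeta<0$.

By (10), the knot spacing is at least a constant times $\eta$. Each difference quotient of $\psi$ is within $O(\eta)$ of the derivatives prescribed at both ends of its interval. At a window boundary this uses $v(T)=\omega v(0)$. The constants do not depend on $n$ or $m$. Hence $\psi'$ is bounded and Lipschitz, uniformly in $m$.

**The trajectory.** Choose $\beta_0$ so that $\delta_0=\delta$, which is possible because $I-A$ is invertible. Suppose that at time $t=nm+j$ the scalar parameter is $\zeta_t$ and $r_{n,j}=z^nr(j\eta)$. The update (2) moves the scalar by $\eta(\psi'(\zeta_t),r_{n,j})$, so it lands on $\zeta_{t+1}$. It changes the linear part of $f$ by $\eta\lambda r_{n,j}$. Therefore $r_{n,j+1}=z^nr((j+1)\eta)$.

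At the end of the window, $r_{n,m}=z^nu$. Equations (4) and (9) give $\delta_{n+1}=z^{n+1}\delta$. By induction, $\|\delta_n\|=|z|^n\|\delta\|$. ∎

### A.6 Proof of Theorem 4.3

**Lemma A.3.** *Fix $x$, $L$ and $\varrho$. As $w\to\infty$, $q_{\theta_0}(x)$ is bounded in probability, and $\sup_{\theta\in\Omega}\|\nabla q_\theta(x)-\nabla q_{\theta_0}(x)\|_2\to0$ in probability.*

*Proof.* Norms in this proof are Euclidean. Orders hold in probability, uniformly on $\Omega$. Backpropagation computes
$$b^{L+1}=1,\qquad c^l=\sqrt{2/w}\,U_{l+1}^\top b^{l+1},\qquad b^l=\sigma'(y^l)\odot c^l.$$
The gradient has blocks $b^1\phi(x)^\top$ and $\sqrt{2/w}\,b^{l+1}\sigma(y^l)^\top$. Each $U_l$ has operator norm $O(\sqrt w)$. So $\|y^l\|=O(\sqrt w)$, $\|b^l\|=O(1)$, and $y^l$ moves by $O(1)$ within $\Omega$.

At initialization, given the earlier layers, the entries of $y^l$ are independent centered Gaussians whose variance tends to $\|\phi(x)\|^2>0$. In particular, $q_{\theta_0}(x)=O(1)$. Let $F_l$ be the set of units in layer $l$ whose activation state changes. For each $s>0$,
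$$|F_l|\le\#\{j:|y^l_j|\le s\text{ at }\theta_0\}+O(s^{-2}).$$
Hence $|F_l|=o(w)$.

Next we show that the initial $c^l$ has little mass on $F_l$. Let $a=\sigma(y^l)/\|\sigma(y^l)\|$. Homogeneity gives $\sigma(y^l)^\top c^l=q_{\theta_0}(x)$, so $a^\top c^l=O(w^{-1/2})$. The vector $b^{l+1}$ depends on $U_{l+1}$ only through $U_{l+1}a$. Conditioning on that vector and on the other layers gives
$$(I-aa^\top)c^l=\sqrt{2/w}\,\|b^{l+1}\|(I-aa^\top)\chi,$$
with $\chi$ standard Gaussian and independent of $a$. Thus $c^l$ is within $O(w^{-1/2})$ of $\sqrt{2/w}\,\|b^{l+1}\|\chi$. By Cauchy–Schwarz,
$$\sum_{j\in F_l}\chi_j^2\le\Big(|F_l|\sum_j\chi_j^4\Big)^{1/2}=o(w).$$
So the restriction of the initial $c^l$ to $F_l$ has norm $o(1)$.

The change in $b^l$ is therefore at most $o(1)$ plus $O(1)$ times the change in $b^{l+1}$. By downward induction, every $b^l$ changes by $o(1)$. The same then holds for every gradient block. ∎

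**Uniform stability.** The self-adjoint matrices with $0\preceq E\preceq e^{-\lambda T}I$ form a compact set, on which $\rho(A_E)<1$ by Lemma A.1. Cauchy's integral formula gives $\|A_E^n\|\le C\alpha_0^n$ uniformly on this set, for some $\alpha_0<1$. Fix $\alpha\in(\alpha_0,1)$. By Young's convolution inequality, there is $C_0$ such that
$$\delta_{n+1}=A_E\delta_n+e_n\ \ (n<\ell)\quad\Longrightarrow\quad|\delta|_\ell\le C_0\big(\|\delta_0\|+|e|_{\ell-1}\big). \tag{11}$$

**Initialization.** Choose $b>0$ so that $\Pr(\|\delta_0\|>b)\le p/4$ for all large $w$, and put $S=2C_0b$. We will apply Lemma A.2 with $(\lambda/2,\lambda/4,p/2)$ in place of $(\lambda,\lambda',p)$. Choose $\varrho$ from (6) accordingly.

Fix a small $\xi>0$. By Lemma A.3 and the convergence of the kernel, for large $w$ the following holds with probability at least $1-p/4$. For all observed and successor pairs, the gradients vary by at most $\xi$ on $\Omega$, and their inner products stay within $\xi$ of $\Theta$. Condition on an initialization with this property and with $\|\delta_0\|\le b$.

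Along a line segment the preactivations are piecewise polynomial. So backpropagation gives the true directional derivative at all but finitely many points, and (H2) follows. Conditions (H1) and (H3) hold for small $\xi$ and $\eta$, with $B^2=1+\max_x\Theta(x,x)$.

**One window.** For $t=nm+j$ with $t+1<\tau$, and each observed or successor pair $x$,
$$q_{\theta_{t+1}}(x)-q_{\theta_t}(x)=\eta\sum_i\Theta(x,x_i)(D_tr_{n,j})_i+O\big(\xi\eta\|r_{n,j}\|_{D_t}\big).$$
The implied constants here and below depend only on $\Theta$ and the data. Since $\gamma K'=AK$, the function $h$ changes by $O(\xi\eta\|r_{n,j}\|_{D_t})$ in this step. Also,
$$r_{n,j+1}=(I-\eta KD)r_{n,j}-\eta K(D_t-D)r_{n,j}+O\big(\xi\eta\|r_{n,j}\|_{D_t}\big).$$

Unroll this recursion, using $\|I-\eta KD\|\le1$. The vectors $\eta K(D_t-D)\tilde r_{n,j}$ are martingale differences. By (5), they contribute $O(\sqrt\eta)\|\tilde\delta_n\|_{L^2}$ in $L^2$. Again by (5), the remainder terms and the change in $h$ contribute $O(\xi)\|\tilde\delta_n\|_{L^2}$.

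Put $E=(I-\eta KD)^m$, which lies in the compact set above, and let $e_n=(\delta_{n+1}-A_E\delta_n)\mathbf 1\{(n+1)m<\tau\}$. By (4),
$$\|e_n\|_{L^2}\le C_1(\sqrt\eta+\xi)\|\tilde\delta_n\|_{L^2}.$$
Take $\eta_0$ and $\xi$ so small that $C_0C_1(\sqrt{\eta_0}+\xi)\le\frac12$. Stopping (11) as in A.4 gives $S_\ell\le C_0b+S_\ell/2$. So (6) holds, and Lemma A.2 completes the proof.

For a linear model, we may take $\xi=0$ on every ball. Then $\eta_0$ does not depend on $p$, and we let $p\to0$. ∎

### A.7 Proof of Theorem 5.1

Here $A=(I+\gamma P)/2$. By the maximum principle and the norm comparison in A.2, it suffices to prove $\|G(z)\|_\infty\le2k+3$ for $|z|=1$. Since $G(1)=I$ and $P$ is real, we may take $z=e^{i\vartheta}$ with $0<\vartheta\le\pi$.

Put $a=\sin(\vartheta/2)$, $c=\cos(\vartheta/2)$ and $s=2(z-1)=4a(-a+ic)$. Then
$$G(z)=I-s\big((1+s)I-\gamma P\big)^{-1}.$$
Let $\|b\|_\infty\le1$ and $y=s((1+s)I-\gamma P)^{-1}b$. We must show that $\|y\|_\infty\le2(k+1)$.

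**Case $a\ge1/(k+1)$.** Since $|1+s|^2=1+8a^2$, the Neumann series gives
$$\|y\|_\infty\le\frac{4a}{\sqrt{1+8a^2}-1}\le\frac2a\le2(k+1).$$

**Case $a<1/(k+1)$.** Assume $y\ne0$, and let $\Pi\subset\mathbb C$ be the convex hull of $0,y_1,\dots,y_k$. Because $\gamma P$ is substochastic,
$$y_i+s(y_i-b_i)=(\gamma Py)_i\in\Pi .$$
List the vertices $v_j$ of $\Pi$ counterclockwise, with edges $e_j=v_{j+1}-v_j$. There are at most $k+1$ of them, and a segment counts as a polygon with two edges.

Each vertex has some $|\beta_j|\le1$ with $v_j+s(v_j-\beta_j)\in\Pi$. For the vertex $0$, take $\beta_j=0$. The polygon lies weakly to the left of each edge, so $\operatorname{Im}(\bar e_js(v_j-\beta_j))\ge0$. Summing over the edges gives
$$\operatorname{Im}\Big(\frac s{|s|}\sum_j\bar e_jv_j\Big)\ge-\Lambda,\qquad\Lambda:=\sum_j|e_j| .$$
Telescoping $|v_j|^2$ and using the shoelace formula, we have
$$\sum_j\bar e_jv_j=-\tfrac12\sum_j|e_j|^2-2i\operatorname{Area}(\Pi).$$
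Therefore
$$\frac c2\sum_j|e_j|^2\le\Lambda+2a\operatorname{Area}(\Pi).$$
Cauchy–Schwarz gives $\sum_j|e_j|^2\ge\Lambda^2/(k+1)$. The isoperimetric inequality gives $\operatorname{Area}(\Pi)\le\Lambda^2/(4\pi)$. As $c\ge\sqrt3/2$,
$$1\ge\Lambda\Big(\frac c{2(k+1)}-\frac a{2\pi}\Big)\ge\frac\Lambda{k+1}\Big(\frac{\sqrt3}4-\frac1{2\pi}\Big)\ge\frac\Lambda{4(k+1)} .$$
Since $0\in\Pi$, we conclude that $\|y\|_\infty\le\Lambda/2\le2(k+1)$. ∎

### A.8 Proof of Q-learning Convergence

During window $n$, the predictions move by $\delta_n-r_{n,m}$. The contraction property of $\mathcal T$ gives
$$\|\delta_{n+1}\|_\infty\le\gamma\|\delta_n-r_{n,m}\|_\infty+\|r_{n,m}\|_\infty\le\gamma\|\delta_n\|_\infty+\frac{1+\gamma}{\sqrt{\mu_{\min}}}\|r_{n,m}\| .$$
For $\alpha\in(\gamma,1)$, Young's inequality yields (8) with
$$C_0=\frac{1}{(1-\gamma/\alpha)\sqrt{\mu_{\min}}},\qquad\Gamma'=\frac{1+\gamma}{(\alpha-\gamma)\sqrt{\mu_{\min}}}.$$
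By the hypothesis on $T$, we have $\Gamma'e^{-\lambda'T}<1$ for $\alpha$ near $1$ and $\lambda'$ near $\lambda$. Lemma A.2 does not use the form of $Y$, so the rest of A.4 applies unchanged to $C^1$ models.

For wide ReLU networks, replace $\|\delta_0\|$ by a high-probability bound $b$ when defining $S$ and $\varrho$. As in A.6, for large $w$ and with high probability, (H1) holds with any fixed $\lambda_1\in(\lambda',\lambda)$ in place of $\lambda$, and (H2) holds with any fixed $\xi>0$. Then (H3) holds for small $\xi$ and $\eta$, and the same argument applies.

In both cases the limit satisfies $f=\mathcal T(f)$, so it equals $\hat q^*$. ∎
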